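\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}

\title{An elementary proof of the existence theorem for Pareto solutions of polynomial vector optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the vector optimization problem
$$\mathrm{Min}_{\,\R^m_+}\{f(x)\mid x\in\R^n\},$$
and suppose that the image of $f\colon\R^n\to\R^m$ has a bounded section at one of its points $\bar t$. For polynomial $f$, Kim, Ph\d{a}m and Tuyen proved that properness, the Palais--Smale condition, the weak Palais--Smale condition and $M$-tameness at the sublevel $\bar t$ are equivalent, and that each of them yields a Pareto solution. We give a short proof, valid for every differentiable map. If properness fails, adding a radial penalty to one component of $f$ produces a single sequence that violates the other three conditions. Only compactness, first derivatives and linear algebra are used.
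\end{abstract}

\section{Introduction}\label{S1}

An optimization problem on an unbounded set may have no solution even when its objective is bounded from below, so existence theorems need a hypothesis at infinity. This note concerns such hypotheses for the problem
\begin{equation}\label{VP}
\mathrm{Min}_{\,\R^m_+}\{f(x)\mid x\in\R^n\},\tag{VP}
\end{equation}
in which $f\colon\R^n\to\R^m$ is polynomial or, more generally, differentiable.

For $m=1$, a $C^1$ function that is bounded from below and satisfies the Palais--Smale condition is coercive \cite{CLW}. The weaker condition of Cerami \cite{Cerami} is also sufficient \cite{Zhong}.

For $m>1$, weak Pareto solutions were obtained under Palais--Smale type conditions in \cite{BM,Ha}. Kim, Ph\d{a}m and Tuyen \cite[Theorems~3.2 and~4.1]{KPT} obtained Pareto solutions. Their main result states that if $f$ is polynomial and $f(\R^n)$ has a bounded section at $\bar t\in f(\R^n)$, then the following properties of $f$ at the sublevel $\bar t$ are equivalent, and each makes \eqref{VP} solvable:
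\begin{itemize}
\item properness;
\item the Palais--Smale condition;
\item the weak Palais--Smale condition;
\item $M$-tameness.
\end{itemize}

The difficulty lies in deducing properness from each of the last two properties, and we know of two methods. The original one, extended to polynomial constraints in \cite{DJWZ}, passes from the weak Palais--Smale condition to $M$-tameness by asymptotic analysis along semi-algebraic curves. The method of Kim, Mordukhovich, Ph\d{a}m and Tuyen \cite[Theorem~3.1]{KMPT}, modified by Liu, Li and Mastroeni \cite[Theorem~4.1]{LLM}, covers locally Lipschitz maps on closed sets. It treats the weak Palais--Smale condition by Ekeland's variational principle and subdifferential calculus. Both methods need a separate construction for $M$-tameness, based on the Fritz John conditions on large spheres.

\medskip\noindent
{\bf Contribution.} We reprove the result of \cite{KPT} just stated, in full and for all differentiable maps. What is new is the proof.

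(a) One construction replaces two. Given a distant point $z$ with $f(z)\le\bar t$, we add to $f_1$ a fixed multiple of
$$\left(\frac{\log(1+\|x\|^2)}{\log(1+\|z\|^2)}-1\right)^2$$
and take a Pareto solution for the perturbed map. The gradient of the penalty at that point is radial, which deals with $M$-tameness. It is also small, which deals with both Palais--Smale conditions.

(b) No semi-algebraic geometry, variational principle, multiplier theorem or nonsmooth calculus is needed. The only auxiliary result is Lemma~\ref{L}, which is proved in a few lines and also gives the final existence statement.

Some of the ideas are borrowed. Minimizing a coercive perturbation in place of applying Ekeland's principle is a device of Hiriart-Urruty \cite{HU}; see also \cite{BP} for smooth perturbations. The logarithmic scale is that of the metric $\|dx\|/(1+\|x\|)$ traditionally attached to Cerami's condition \cite{Ekeland,Zhong}. Working with one component while the others stay below their levels appears in \cite{LLM}. The step we have not found elsewhere is to center the penalty on the whole sphere through $z$, so that the same point serves for all the conditions.

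Section~\ref{S2} contains the definitions of solutions and sections, and the lemma. The equivalence is proved in Section~\ref{S3}. Section~\ref{S4} deduces existence and compares the proofs, and Section~\ref{S5} concludes.

\section{Preliminaries}\label{S2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm. Inequalities between vectors are componentwise. Differentiable means Fr\'echet differentiable; the derivative need not be continuous.

\begin{definition}
Let $f=(f_1,\ldots,f_m)\colon\R^n\to\R^m$ and $\bar t\in\R^m$.
\begin{enumerate}
\item[(i)] A point $y\in\R^n$ is a \emph{Pareto solution} for $f$, or of \eqref{VP}, if $f(x)\le f(y)$ implies $f(x)=f(y)$ for every $x\in\R^n$.
\item[(ii)] The \emph{sublevel set} of $f$ at $\bar t$ is $[f\le\bar t\,]:=\{x\in\R^n\mid f(x)\le\bar t\,\}$.
\item[(iii)] The \emph{section} of $f(\R^n)$ at $\bar t$ is $[f(\R^n)]_{\bar t}:=f([f\le\bar t\,])$. It is \emph{bounded} if it lies in a box $\{t\mid a\le t\le\bar t\,\}$ with $a\in\R^m$.
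\end{enumerate}
\end{definition}

Both assertions of the next lemma are classical; compare \cite{Borwein,Jahn}.

\begin{lemma}\label{L}
Let $h\colon\R^n\to\R^m$ be differentiable, and let $S:=[h\le\bar t\,]$ be nonempty and bounded. Then $S$ contains a Pareto solution $y$ for $h$, and the vectors $\nabla h_1(y),\ldots,\nabla h_m(y)$ are linearly dependent.
\end{lemma}

\begin{proof}
Let $y$ minimize $h_1+\cdots+h_m$ on the compact set $S$. If $h(x)\le h(y)$, then $x\in S$, so $\sum_i h_i(x)\ge\sum_i h_i(y)$ and hence $h(x)=h(y)$. Thus $y$ is a Pareto solution.

If the gradients were independent, the linear system $\langle\nabla h_i(y),v\rangle=-1$, $i=1,\ldots,m$, would have a solution $v$. Then $h_i(y+sv)=h_i(y)-s+o(s)<h_i(y)$ for all $i$ and small $s>0$, a contradiction.
\end{proof}

\section{Tangencies and conditions at infinity}\label{S3}

Throughout this section, $f\colon\R^n\to\R^m$ is differentiable, $\bar t\in\R^m$, and $X:=[f\le\bar t\,]$. Thus $X$ is closed and $f(X)=[f(\R^n)]_{\bar t}$.

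\subsection{Tangencies}

\begin{definition}[see \cite{KPT}]
The \emph{tangency variety} and the \emph{Rabier function} of $f$ are
\begin{align*}
\Gamma(f)&:=\{x\in\R^n\mid \nabla f_1(x),\ldots,\nabla f_m(x),\,x\ \text{are linearly dependent}\},\\
\nu_f(x)&:=\min\Big\{\Big\|\sum_{i=1}^m\lambda_i\nabla f_i(x)\Big\|\ \Big|\ \lambda\in\R^m,\ \sum_{i=1}^m|\lambda_i|=1\Big\}.
\end{align*}
Consider sequences $\{x^k\}\subset X$ such that $\|x^k\|\to\infty$ and $f(x^k)$ converges in $\R^m$. The set of limits $\lim f(x^k)$ is denoted by
\begin{itemize}
\item $\widetilde K_{\infty,\le\bar t}(f)$ when the sequences are required to satisfy $\nu_f(x^k)\to0$;
\item $K_{\infty,\le\bar t}(f)$ when they are required to satisfy $\|x^k\|\,\nu_f(x^k)\to0$;
\item $T_{\infty,\le\bar t}(f)$ when they are required to lie in $\Gamma(f)$.
\end{itemize}
Dropping the restriction $\{x^k\}\subset X$ defines $\widetilde K_\infty(f)$, $K_\infty(f)$ and $T_\infty(f)$.
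\end{definition}

The following proposition is the main step.

\begin{proposition}\label{P}
If $f(X)$ is bounded and $X$ is unbounded, then
$$T_{\infty,\le\bar t}(f)\cap K_{\infty,\le\bar t}(f)\ne\emptyset.$$
\end{proposition}

\begin{proof}
Choose $c>0$ with $\bar t_1-f_1\le c$ on $X$, and let $\rho(x):=\log(1+\|x\|^2)$. Fix $z\in X\setminus\{0\}$ and put
$$L:=\rho(z),\qquad p(x):=4c\Big(\frac{\rho(x)}{L}-1\Big)^2,\qquad h:=(f_1+p,\,f_2,\ldots,f_m).$$
The set $S:=[h\le\bar t\,]$ contains $z$ because $p(z)=0$, and it lies in $X$ because $p\ge0$. Hence $p\le\bar t_1-f_1\le c$ on $S$, that is,
\begin{equation}\label{shell}
\Big|\frac{\rho(x)}{L}-1\Big|\le\frac12\qquad\text{for all }x\in S.
\end{equation}
In particular, $S$ is bounded. Lemma~\ref{L} gives $y\in S$ and $\lambda\in\R^m$ with $\sum_i|\lambda_i|=1$ and $\sum_i\lambda_i\nabla h_i(y)=0$. In terms of $f$, this reads
\begin{equation}\label{grad}
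\sum_{i=1}^m\lambda_i\nabla f_i(y)=-\lambda_1\nabla p(y)
=-\lambda_1\,\frac{16c}{L}\Big(\frac{\rho(y)}{L}-1\Big)\frac{y}{1+\|y\|^2}.
\end{equation}
The right-hand side is a multiple of $y$, and $|\lambda_1|\le1$. So \eqref{shell} and \eqref{grad} give
\begin{equation}\label{est}
y\in X\cap\Gamma(f),\qquad \rho(y)\ge\frac L2,\qquad \|y\|\,\nu_f(y)\le\frac{8c}{L}.
\end{equation}

Now let $z$ run through a sequence in $X$ tending to infinity, so that $L\to\infty$ while $c$ stays fixed. By \eqref{est}, the resulting points $y^k\in X\cap\Gamma(f)$ satisfy $\|y^k\|\to\infty$ and $\|y^k\|\,\nu_f(y^k)\to0$. Since $f(X)$ is bounded, a subsequence of $\{f(y^k)\}$ converges, and its limit belongs to both sets.
\end{proof}

\begin{remark}
For polynomial maps one has $T_{\infty,\le\bar t}(f)\subset K_{\infty,\le\bar t}(f)$ by \cite[Proposition~3.2]{KPT}, and this is where semi-algebraic geometry enters the original proof. We neither use nor reprove that inclusion, which fails for $f(x)=\sin x$ \cite[Example~3.1]{KMPT}. It is enough that the two sets meet.
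\end{remark}

\begin{example}
The logarithm is the right scale. Since $\rho(y)\le3L/2$, the points constructed above satisfy $\|y^k\|\,\nu_f(y^k)\le12c/\rho(y^k)$. Take $n=m=1$, $\bar t=0$ and $f:=-(1+\rho)^{-\delta}$ with $\delta>0$. Then $X=\R$, $f$ is bounded, and
$$|x|\,\nu_f(x)=\frac{2\delta x^2}{1+x^2}\,\big(1+\rho(x)\big)^{-1-\delta}.$$
As $\delta$ is arbitrary, no bound of order $\rho(y^k)^{-1-\varepsilon}$ with a fixed $\varepsilon>0$ can be achieved for all differentiable maps.
\end{example}

\subsection{Palais--Smale conditions, $M$-tameness and properness}

\begin{definition}[see \cite{KPT}]
The map $f$ is \emph{proper at the sublevel} $\bar t$ if $f^{-1}(A)$ is compact for every compact set $A\subset\bar t-\R^m_+$. It is \emph{proper} if this holds for every $\bar t\in\R^m$.
\end{definition}

The next theorem contains \cite[Theorem~3.2]{KPT}.

\begin{theorem}\label{T}
Let $f\colon\R^n\to\R^m$ be differentiable, and let $\bar t\in\R^m$ be such that $[f(\R^n)]_{\bar t}$ is bounded. Each of the following conditions is equivalent to the compactness of $X=[f\le\bar t\,]$:
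\begin{enumerate}
\item[\rm(i)] properness of $f$ at the sublevel $\bar t$;
\item[\rm(ii)] the Palais--Smale condition at $\bar t$, namely $\widetilde K_{\infty,\le\bar t}(f)=\emptyset$;
\item[\rm(iii)] the weak Palais--Smale condition at $\bar t$, namely $K_{\infty,\le\bar t}(f)=\emptyset$;
\item[\rm(iv)] $M$-tameness at $\bar t$, namely $T_{\infty,\le\bar t}(f)=\emptyset$.
\end{enumerate}
When they hold, the section $[f(\R^n)]_{\bar t}$ is compact.
\end{theorem}

\begin{proof}
Suppose that $X$ is compact. Then so is the section $f(X)$. For compact $A\subset\bar t-\R^m_+$, the set $f^{-1}(A)$ is a closed subset of $X$, which gives (i). No sequence in $X$ tends to infinity, which gives (ii)--(iv).

Suppose that $X$ is not compact, and hence is unbounded. Since the section is bounded, $X$ is the inverse image of a compact box $\{t\mid a\le t\le\bar t\,\}$, so (i) fails. By Proposition~\ref{P}, (iii) and (iv) fail. So does (ii), because $K_{\infty,\le\bar t}(f)\subset\widetilde K_{\infty,\le\bar t}(f)$ by definition.
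\end{proof}

\section{Existence of Pareto solutions}\label{S4}

A second use of Lemma~\ref{L} gives the existence theorem, whose polynomial case is \cite[Theorem~4.1]{KPT}.

\begin{theorem}\label{E}
Let $f\colon\R^n\to\R^m$ be differentiable, and let $\bar t\in f(\R^n)$ be such that $[f(\R^n)]_{\bar t}$ is bounded. Under any of the equivalent conditions {\rm(i)--(iv)} of Theorem~\ref{T}, the problem \eqref{VP} has a Pareto solution $y$ with $f(y)\le\bar t$.
\end{theorem}

\begin{proof}
The set $[f\le\bar t\,]$ is nonempty because $\bar t\in f(\R^n)$, and it is compact by Theorem~\ref{T}. Apply Lemma~\ref{L} with $h=f$.
\end{proof}

The global form \cite[Corollary~4.1]{KPT} follows as well.

\begin{corollary}
Let $f\colon\R^n\to\R^m$ be differentiable, with every section of $f(\R^n)$ bounded. Then properness of $f$ is equivalent to each of the conditions $\widetilde K_\infty(f)=\emptyset$, $K_\infty(f)=\emptyset$ and $T_\infty(f)=\emptyset$, and it implies that \eqref{VP} has a Pareto solution.
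\end{corollary}

\begin{proof}
A convergent sequence in $\R^m$ is bounded above. Hence $K_\infty(f)=\bigcup_{\bar t\in\R^m}K_{\infty,\le\bar t}(f)$, and likewise for the other two sets. Apply Theorem~\ref{T} at every $\bar t$, and Theorem~\ref{E} at $\bar t=f(0)$.
\end{proof}

\begin{remark}
We compare the proofs in the common setting of a polynomial map with no constraints.
\begin{itemize}
\item In \cite{KPT,DJWZ}, the implication (iii)$\Rightarrow$(iv) uses the Curve Selection Lemma at infinity, the Monotonicity Lemma and the Growth Dichotomy Lemma, followed by a comparison of exponents. The only estimate needed here is \eqref{est}.
\item In \cite{KMPT,LLM}, the implication (iii)$\Rightarrow$(i) starts from the lower limit of a scalar function at infinity. One approximates it by infima outside balls, selects almost minimizers, applies Ekeland's principle, and checks that the new points avoid the boundary spheres. A multiplier rule and a subdifferential sum rule are then applied to the perturbed function, which is nonsmooth even for polynomial $f$. Here $z$ is \emph{any} distant point of $X$, the penalty itself confines $y$ to the shell \eqref{shell}, and linear dependence replaces the multiplier rule.
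\item All four papers prove (iv)$\Rightarrow$(i) by a further family of constrained problems on spheres. Here that implication needs no argument of its own, since $y\in\Gamma(f)$ is read off from \eqref{grad}.
\end{itemize}
\end{remark}

\begin{remark}
The same penalty works in the setting of \cite[Theorem~3.1]{KMPT}, where $f$ is locally Lipschitz and $x$ is restricted to a closed set $\Omega$. Only here do we quote a multiplier rule. Write $\partial$ and $N$ for the limiting subdifferential and normal cone. By \cite[Theorem~5.21(iii)]{Mord}, if $h$ is locally Lipschitz and $y$ minimizes $h_1$ on $\{x\in\Omega\mid h_i(x)\le\bar t_i,\ i\ge2\}$, then
$$0\in\sum_{i=1}^m\lambda_i\,\partial h_i(y)+N(y;\Omega)\quad\text{for some }\lambda\in\R^m_+\text{ with }\sum_{i=1}^m\lambda_i=1.$$
In the proof of Proposition~\ref{P}, intersect $X$ and $S$ with $\Omega$, and let $y$ minimize $h_1$ on the compact set $S$. The rule applies, because its feasible points outside $S$ have $h_1>\bar t_1\ge h_1(y)$. As $p$ is smooth, $\partial h_1(y)=\partial f_1(y)+\nabla p(y)$. Thus \eqref{grad} becomes
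$$-\lambda_1\nabla p(y)\in\sum_{i=1}^m\lambda_i\,\partial f_i(y)+N(y;\Omega).$$
This gives \eqref{est} for the extended tangency variety and Rabier function of \cite{KMPT}, and the rest of the argument is unchanged.
\end{remark}

\section{Conclusions}\label{S5}

At a bounded section, the four conditions of Kim, Ph\d{a}m and Tuyen all express the compactness of one sublevel set. Their equivalence and the existence of a Pareto solution follow from one elementary lemma, applied first to a radial perturbation of $f$ and then to $f$ itself. The algebraic results of \cite{KPT} on the dimension of the set of Pareto values and on non-degenerate maps play no part in this argument and were not revisited.

\begin{thebibliography}{99}

\bibitem{BM} Bao, T.Q., Mordukhovich, B.S.: Relative Pareto minimizers for multiobjective problems: existence and optimality conditions. Math. Program. \textbf{122}, 301--347 (2010)

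\bibitem{Borwein} Borwein, J.M.: On the existence of Pareto efficient points. Math. Oper. Res. \textbf{8}, 64--73 (1983)

\bibitem{BP} Borwein, J.M., Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. Amer. Math. Soc. \textbf{303}, 517--527 (1987)

\bibitem{CLW} \v{C}aklovi\'c, L., Li, S., Willem, M.: A note on Palais--Smale condition and coercivity. Differential Integral Equations \textbf{3}, 799--800 (1990)

\bibitem{Cerami} Cerami, G.: Un criterio di esistenza per i punti critici su variet\`a illimitate. Istit. Lombardo Accad. Sci. Lett. Rend. A \textbf{112}, 332--336 (1978)

\bibitem{DJWZ} Duan, Y., Jiao, L., Wu, P., Zhou, Y.: Existence of Pareto solutions for vector polynomial optimization problems with constraints. arXiv:2109.07304

\bibitem{Ekeland} Ekeland, I.: Convexity Methods in Hamiltonian Mechanics. Springer, Berlin (1990)

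\bibitem{Ha} H\`a, T.X.D.: Variants of the Ekeland variational principle for a set-valued map involving the Clarke normal cone. J. Math. Anal. Appl. \textbf{316}, 346--356 (2006)

\bibitem{HU} Hiriart-Urruty, J.-B.: A short proof of the variational principle for approximate solutions of a minimization problem. Amer. Math. Monthly \textbf{90}, 206--207 (1983)

\bibitem{Jahn} Jahn, J.: Vector Optimization: Theory, Applications, and Extensions. Springer, Berlin (2004)

\bibitem{KMPT} Kim, D.S., Mordukhovich, B.S., Ph\d{a}m, T.S., Tuyen, N.V.: Existence of efficient and properly efficient solutions to problems of constrained vector optimization. Math. Program. \textbf{190}, 259--283 (2021). Cited from arXiv:1805.00298

\bibitem{KPT} Kim, D.S., Ph\d{a}m, T.S., Tuyen, N.V.: On the existence of Pareto solutions for polynomial vector optimization problems. Math. Program. \textbf{177}, 321--341 (2019). Cited from arXiv:1611.07108

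\bibitem{LLM} Liu, D., Li, J., Mastroeni, G.: Existence of weak Pareto efficient solutions of a vector optimization problem under a closed constraint set. arXiv:2408.04352

\bibitem{Mord} Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, I: Basic Theory; II: Applications. Springer, Berlin (2006)

\bibitem{Zhong} Zhong, C.-K.: A generalization of Ekeland's variational principle and application to the study of the relation between the weak P.S. condition and coercivity. Nonlinear Anal. \textbf{29}, 1421--1431 (1997)

\end{thebibliography}

\end{document}
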